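# On the Limits of Quantity Foresight in Energy Markets with Non-Merchant Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequentially cleared market with non-merchant storage can ensure cost recovery if the operator foresees both the optimal storage levels and the future prices. We determine what can be guaranteed when only quantities are foreseen. We consider linear bids, bounded full-horizon prices, and two storage units with equal capacity and self-discharge, without conversion losses or power limits. The dispatch is optimal over $K$ days and is known $L<K$ days ahead. On a three-node loop with a fixed positive self-discharge rate of at most one half per hour, the smallest achievable worst-case deficit of a unit is of order $K^{1/2}(L+1)^{-1/6}$. It is therefore of order $K^{1/3}$ even when the whole dispatch is known from the start. We also determine the dependence on the self-discharge rate, up to absolute constants. Look-ahead does not change the order of the deficit until it exceeds the cube of the self-discharge time, both counted in days. On radial networks, both units can recover their costs without look-ahead.

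## 1 Introduction

Non-merchant storage submits no price bids. The market operator schedules it to maximize social welfare, much like a transmission line [2]. Its owner therefore relies on the operator's prices to recover the cost of charging.

Frölke et al. [1] show that this can fail when a horizon is split into daily markets. Even with perfectly chosen end-of-day storage levels, a daily market can have many dual solutions, and some of them cause losses for the storage. Their remedy uses a perfect forecast of the next day's first price as well as of the storage level. We ask whether the price forecast can be dropped, possibly in exchange for more information about quantities.

Several works address related questions. Virtual linking bids [3] ensure cost recovery for one unit without a network. Their authors suggest an extension to networks and several units. In rolling-window markets, uniform prices cannot always remove lost opportunity costs [4, 5] or the make-whole payments of bidding storage in each interval [6]. For ramp-limited generators, a uniform price adder removes make-whole payments [7]. These works do not determine how large an individual deficit must become when the dispatch is optimal in hindsight and gains on one day offset losses on another.

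We determine this quantity for two units with capacity $\bar E$ that retain a fraction $\gamma$ of their energy each hour. The horizon has $K$ days and $T$ hours, and it admits optimal prices in $[0,\Lambda]$. The operator knows all quantities $L$ days ahead, but no future bid prices. Put

$$\ell=\min\{L+1,K\},\qquad Z=\min\Big\{\sqrt{(1-\gamma)T},\ K^{1/2}\ell^{-1/6}\Big\}. \tag{1}$$

Our first and main contribution is a lower bound. On a three-node loop, for $K\ge2$ and $\gamma\in[1/2,1]$, every rule for selecting daily dual prices leaves some unit with a deficit of at least $\Lambda\bar E(1+Z)/4000$ on some instance (Theorem 1). Thus no extension of [1] or [3] without price foresight can keep optimal dispatch, nodal pricing and cost recovery together.

Our second contribution is a pair of pricing rules for two such units on any DC network (Theorem 2). On the loop, the better of the two guarantees a deficit of at most $2\Lambda\bar E(1+Z)$. On radial networks, it guarantees cost recovery.

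The proofs draw on several earlier ideas. Controlling two accounts through all their weighted averages follows Blackwell [8]. The lower bound combines the orthogonal moves of Spencer's balancing game [9] with a martingale of weights, as in Mertens and Zamir [10]. The cube root has the same origin as in the maximum overhang problem, and Lemma 5 adapts the comparison of spread and second moment by Paterson et al. [11]. Our first rule uses entropy and exp-concavity as in online learning [12].

Section 2 introduces the model. Section 3 gives an illustrative example and the lower bound. Section 4 presents the pricing rules, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Market Model and Definitions

We add a network and self-discharge to the model of [1]. The horizon consists of $K$ days of $H$ hours, so $T=KH$.

### 2.1 Storage Model

Unit $i\in\{1,2\}$ is located at node $i$. Its level $e_{it}$ and net charge $b_{it}$ satisfy

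$$e_{it}=\gamma e_{i,t-1}+b_{it},\qquad 0\le e_{it}\le\bar E,\qquad e_{i0}=0, \tag{2}$$

where $0<\gamma\le1$. As in [1], there are no conversion losses or power limits. The *self-discharge time*, in days, is $\tau=1/((1-\gamma)H)$, with $\tau=\infty$ if $\gamma=1$. Then

$$Z^2=K/\max\{\tau,\ell^{1/3}\}. \tag{3}$$

### 2.2 Market-Clearing Formulation

In each hour, every generator and load submits a maximum quantity and a price, which is its cost or its utility. Let $q_t$ be the vector of nodal injections, that is, generation minus demand minus charging. It must lie in the fixed polyhedron $\mathcal Q$ of injections that the DC network can carry.

The *full-horizon problem* maximizes total utility minus total cost under these constraints and (2), with free final levels. Given an optimal dispatch, the *split-horizon problem* of day $k$ is the restriction to that day, with initial and final levels fixed at their optimal values.

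The *triangle* is the network with nodes $0,1,2$ and three lines of equal reactance. Line $(1,2)$ has capacity $\bar E$ per hour, and the other two lines are unconstrained. For this network,

$$\mathcal Q=\{q:\ q_0+q_1+q_2=0,\ |q_1-q_2|\le3\bar E\}.$$

### 2.3 Dual Problem and Pricing

A nodal price vector $\lambda_t$ *supports hour $t$* if the dispatched quantity of each generator and load maximizes its profit, and $q_t$ maximizes the congestion rent $-\lambda_t^\top q$ over $\mathcal Q$. The *link condition* at hour $t$ is

$$e_{it}\in\arg\max_{0\le e\le\bar E}\ e\,(\gamma\lambda_{i,t+1}-\lambda_{it}),\qquad i=1,2, \tag{4}$$

where $\lambda_{T+1}=0$.

By linear programming duality, a feasible dispatch and a price path are optimal for the full horizon exactly when every hour is supported and every link condition holds. The split-horizon prices of a day are those that support its hours and satisfy the links between its own hours.

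On the triangle, the network condition requires

$$\lambda_{1t}+\lambda_{2t}=2\lambda_{0t}, \tag{5}$$

and the congestion rent then equals $\frac12(\lambda_{2t}-\lambda_{1t})(q_1-q_2)$.

### 2.4 Market Properties

An *instance* consists of bids and an optimal dispatch for which some full-horizon price path $\lambda^*$ has all entries in $[0,\Lambda]$.

**Definition 1 (Rule with look-ahead $L$).** On day $k$, the rule sees the complete bids of days $1,\dots,k$. It also sees the bid quantities and the optimal dispatch of all days up to $k+L$. It then posts split-horizon prices for day $k$. The network and $K,H,\gamma,\bar E,\Lambda$ are known to it.

The case $L=0$ corresponds to a perfect end-of-day level.

**Definition 2 (Deficit).** The deficit of unit $i$ is $D_i=\sum_{t=1}^T\lambda_{it}b_{it}$. We write $D^*$ for the infimum over rules of the supremum over instances of $\max\{D_1,D_2\}$.

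Cost recovery means $D_i\le0$. It holds at full-horizon prices, because there $-D_i=\sum_te_{it}(\gamma\lambda^*_{i,t+1}-\lambda^*_{it})\ge0$.

The network enters our upper bounds through one number. Let $\Pi_t$ be the polygon of pairs $(\lambda_{1t},\lambda_{2t})$ obtained from price vectors that support hour $t$ and have all entries in $[0,\Lambda]$. A segment counts as its own edge. Let $N$ be the number of distinct finite negative slopes among the edges of these polygons, over all hours and instances on the given network.

**Lemma 1.** *The number $N$ is bounded by a constant depending only on the network. It is $0$ on radial networks and at most $1$ on the triangle.*

*Proof.* In Appendix A.1.

## 3 Cost Recovery without Price Foresight

Throughout this section, the network is the triangle and $\gamma\in[1/2,1]$.

### 3.1 Illustrative Example: Two Units on a Loop

Take two days of one hour, and ignore for now the small margins that make the dispatch unique. On day 1, each unit buys one unit of energy. A dispatched generator at node 0 has cost $2.5$, so (5) forces $\lambda_1+\lambda_2\ge5$. On day 2, the utilities of the loads cap the revenues of the units at either $(1,4)$ or $(2,3)$. All quantities are the same in both cases.

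An operator who knew the case could post that pair on day 1, and both units would break even. Without this knowledge, the worst-case deficit is at least $\max\{\lambda_1-1,\lambda_2-3\}\ge1/2$.

Repeating this example does not make the deficit grow, because the operator can always favor the unit that is behind. To prevent this, we vary the proportions in which the units charge.

### 3.2 Definition of the Instances

Let $\delta=\Lambda/10$ and $0<\varepsilon<\delta$. In every hour, a generator at node 0 offers $3\bar E$ and a load at node 2 demands $3\bar E$ at utility $\Lambda$. The cost of this generator is zero, except as shown in Table 1.

A *round* with *share* $a\in(0,1)$ occupies two consecutive days, and different rounds do not overlap. Its *charging hour* is the last hour of its first day. Its *discharging hour* is the next hour. Put

$$(b_1,b_2)=\big((1-a)\bar E,\ a\bar E\big).$$

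A round is either *live* or *dummy*. The two types have the same quantities.

The bid prices use a reference path $z_t\in\mathbb R^2$ with $z_0=h=(2\delta,4\delta)$. In the charging hour of a live round, $z_t$ is one of two *outcomes*, $(\delta,4\delta)$ or $(2\delta,3\delta)$. In all other hours,

$$z_{it}=\min\{z_{i,t-1}/\gamma,\ h_i\}.$$

**Table 1.** Bids in a round, for $i=1,2$. Here $z$ is the reference value in the charging hour.

| Hour | Participant | Quantity | Price (dummy) | Price (live) |
|---|---|---|---|---|
| Charging | The generator at node 0 | $3\bar E$ | $0$ | $5\delta/2-\varepsilon$ |
| Charging | Additional generator at node $i$ | $b_i$ | $z_i-\varepsilon$ | $0$ |
| Discharging | Additional load at node $i$ | $\gamma b_i$ | $z_i/\gamma+\varepsilon$ | $z_i/\gamma+\varepsilon$ |

The outcome of a live round first appears in the bid prices of its second day.

**Lemma 2.** *Suppose that at least $\tau$ days separate any two live rounds. Then these bids define an instance with a unique optimal dispatch. It accepts every bid in full, and in each round unit $i$ charges $b_i$ and discharges $\gamma b_i$.*

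*Proof.* In Appendix A.2.

### 3.3 Unavoidable Deficits

**Theorem 1.** *Consider the triangle with $\gamma\in[1/2,1]$, $H\ge1$, $K\ge2$ and $L\ge0$. For every rule with look-ahead $L$, there is an instance with a unique optimal dispatch on which*

$$\max\{D_1,D_2\}\ \ge\ \frac{\Lambda\bar E\,(1+Z)}{4000}.$$

*For randomized rules, the bound holds in expectation.*

*Proof.* We construct a random instance together with a martingale $X$ in $[0,1]$. Its final value $X_\infty$ serves as a weight, through

$$\max\{D_1,D_2\}\ge X_\infty D_1+(1-X_\infty)D_2. \tag{6}$$

*Step 1: the schedule.* Let $m=\lceil\max\{\tau,\ell^{1/3}\}\rceil$. Positive integers $w\le m$ and $B$ are chosen in Step 4. Put $R=4w\lceil\sqrt B\rceil$, and start with $X=1/2$.

The schedule has $B$ *blocks*, with $L$ days without rounds between consecutive blocks. Let $x$ be the value of $X$ at the start of a block. If $|x-1/2|>1/4$, this block and all later ones are *skipped* and contain no rounds. Otherwise, the block consists of $w^2$ *sweeps*. A sweep consists of $2w-1$ rounds with shares

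$$a=x+j/R,\qquad j=-(w-1),\dots,w-1,$$

followed by $m$ days without rounds. Since $w/R\le1/4$, all shares lie in $(0,1)$.

A round is live if its share equals the current value of $X$ and no earlier round of its sweep was live. In a live round, an independent fair coin selects one of two possibilities:

- $X$ increases by $1/R$, and the outcome is $(\delta,4\delta)$.
- $X$ decreases by $1/R$, and the outcome is $(2\delta,3\delta)$.

At all other times $X$ is unchanged. Thus $X$ is a martingale in $[0,1]$, and Lemma 2 applies to every realization.

The quantities of a block are fixed when it starts. From any of its rounds, the next block is more than $L$ days away. Hence the prices posted on the first day of a round depend only on the coins of earlier rounds and on the rule's own randomness. We call this information the *past*.

*Step 2: the loss in one round.* Let $\lambda_i$ be the price posted at node $i$ in the charging hour. In the discharging hour, the price at node $i$ is at most $z_i/\gamma+\varepsilon$, since the additional load is served. The round therefore adds at least $b_i(\lambda_i-z_i-\varepsilon)$ to $D_i$.

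In a dummy round, $\lambda_i\ge z_i-\varepsilon$. Its contribution to the right side of (6) is at least $-2\varepsilon\bar E$.

In a live round, (5) gives $\lambda_1+\lambda_2\ge5\delta-2\varepsilon$. Write the new value of $X$ as $a+\xi$. Conditionally on the past, $\lambda_1$ and $\lambda_2$ are fixed, $z_1+z_2=5\delta$, and

$$\mathbb E\xi=0,\qquad \mathbb E[\xi z_1]=-\frac{\delta}{2R},\qquad \mathbb E[\xi z_2]=\frac{\delta}{2R}.$$

By the martingale property, we may replace $X_\infty$ by $a+\xi$ when weighting the terms $b_i(\lambda_i-z_i-\varepsilon)$. The conditional expected contribution of the round is thus at least

$$
\begin{aligned}
&\bar E\,\mathbb E\big[(a+\xi)(1-a)(\lambda_1-z_1)+(1-a-\xi)\,a\,(\lambda_2-z_2)\big]-\varepsilon\bar E\\
&\qquad=\bar E\Big(a(1-a)(\lambda_1+\lambda_2-5\delta)+\frac{\delta}{2R}-\varepsilon\Big)\ \ge\ \bar E\Big(\frac{\delta}{2R}-2\varepsilon\Big).
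\end{aligned}
$$

Let $Q$ be the number of live rounds. There are at most $K/2$ rounds, so

$$\mathbb E\max\{D_1,D_2\}\ge\frac{\delta\bar E}{2R}\,\mathbb EQ-\varepsilon\bar EK. \tag{7}$$

*Step 3: the number of live rounds.* Consider a block that is not skipped. Every sweep contains exactly one live round until $X$ reaches $x\pm w/R$, where it stays for the rest of the block. Let $Q'$ be the number of live rounds in the block and $x'$ the value of $X$ at its end. Either $Q'=w^2$ or $R^2(x'-x)^2=w^2$. These two nonnegative variables have the same conditional expectation, because martingale increments are orthogonal. Hence $Q'$ has conditional expectation at least $w^2/2$.

Let $p$ be the probability that some block is skipped. Summing over the blocks gives $\mathbb EQ\ge(1-p)Bw^2/2$. Orthogonality also gives

$$\mathbb EQ=R^2\,\mathbb E(X_\infty-\tfrac12)^2\ge pR^2/16\ge pBw^2.$$

Together, these bounds yield $\mathbb EQ\ge Bw^2/3$. Since $R\le8w\sqrt B$, (7) becomes

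$$\mathbb E\max\{D_1,D_2\}\ge\frac{\Lambda\bar E}{480}\,w\sqrt B-\varepsilon\bar EK. \tag{8}$$

*Step 4: the parameters.* A sweep takes at most $5m$ days. We distinguish three cases, and leave any unused days without rounds.

1. If $K\ge6m^3$, take $w=m$ and $B=\lfloor K/(6m^3)\rfloor$. Here $\ell\le m^3<K$, so $L<m^3$. A block and the following gap take at most $6m^3$ days.
2. If $6m\le K<6m^3$, take $B=1$ and $w=\lfloor\sqrt{K/(6m)}\rfloor\le m$. The block takes at most $5mw^2\le K$ days.
3. If $K<6m$, which includes $\gamma=1$, take $B=w=1$ and omit the pause after the only round. This takes two days.

In each case, $w\sqrt B\ge\max\{1,\sqrt{K/(24m)}\}$. Using $m\le2\max\{\tau,\ell^{1/3}\}$ and (3), we obtain

$$w\sqrt B\ge\max\{1,Z/7\}\ge(1+Z)/8.$$

For small $\varepsilon$, the right side of (8) therefore exceeds $\Lambda\bar E(1+Z)/4000$. Some realization of the coins gives the required instance. ∎

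Intuitively, a loss is unavoidable when the share of a round matches the current weight. If shares must be announced in advance, the instance has to include every share that might be needed. Moving the weight by $w$ grid points then takes about $w^2$ sweeps of about $w$ rounds each. This is the source of the cube root.

**Remark.** Posting prices that are not dual optimal only moves the loss to other participants, as long as (5) is kept. In Step 2, violating a bid price by $y$ costs the bidder $y$ times its quantity. It reduces the weighted loss of the units by no more than that. So for any prices satisfying (5), Theorem 1 holds for $\max\{D_1,D_2\}$ plus the sum of the hourly make-whole payments to generators and loads. This covers uniform adders of the type used in [7].

## 4 Limiting the Deficit

We now show that Theorem 1 is tight. In this section, the DC network and $\gamma\in(0,1]$ are arbitrary.

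### 4.1 Proposed Method

Call a price path *consistent through $t$* if its entries lie in $[0,\Lambda]$, it supports hours $1,\dots,t$, and it satisfies (4) at hours $1,\dots,t-1$. These paths form a polytope, which contains the restriction of $\lambda^*$. For $t=kH$, the polytope is known on day $k$.

For $u\in[0,1]$ and $v\in\mathbb R^2$, write $\langle u,v\rangle=uv_1+(1-u)v_2$. Fix $\theta\in[0,1]$, and define

$$V_{it}=e_{it}\lambda_{it}+\frac{\theta\bar E}{2\Lambda}(\Lambda-\lambda_{it})^2,\qquad M_k(u)=\min\ \langle u,V_{kH}\rangle,$$

where the minimum is over paths consistent through $kH$. Set $V_0=0$ and $M_0=0$. For $\theta=0$, $M_k(u)$ is the lowest weighted value of the stored energy that is compatible with the bids seen so far.

The method keeps the weighted payments of the units below $M_k(u)$ plus an allowance, for all $u$ at once.

**Lemma 3.** *Let $0\le\varphi_0\le\dots\le\varphi_K$ be continuous functions on $[0,1]$. Suppose that, for each $k\ge1$, $\varphi_k$ is known on day $k$ and $\varphi_k+M_k$ is convex. Then split-horizon prices can be selected day by day so that*

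$$\max\{D_1,D_2\}\le\max_u\varphi_K(u)+\theta\Lambda\bar E\big((1-\gamma)T+\tfrac12\big).$$

*Proof.* In Appendix A.3.

### 4.2 Use of the Look-Ahead

Future functions $M_k$ depend on bid prices that are not yet known. However, the storage levels alone determine where their kinks can lie.

**Lemma 4.** *Let $\theta=0$. The network and the levels $e_{1,kH},e_{2,kH}$ determine a set $\mathcal A_k\subset(0,1)$ of at most $N$ points such that $M_k+\kappa_k$ is convex, where*

$$\kappa_k(u)=\Lambda\bar E\sum_{a\in\mathcal A_k}|u-a|.$$

*Proof.* In Appendix A.4.

The next lemma bounds the cost of preparing for kinks at known positions.

**Lemma 5.** *Let $X_0,\dots,X_n$ be a martingale taking finitely many values in $[0,1]$. Let $X_0$ be constant and $\sigma^2=\operatorname{Var}X_n$. Put $g_s(a)=\mathbb E|X_s-a|-\mathbb E|X_{s-1}-a|$. Then*

$$\sum_{s=1}^n\max_a g_s(a)\le\tfrac65\,\sigma\,n^{1/3}.$$

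*Proof.* In Appendix A.5.

### 4.3 Guaranteed Deficits

**Theorem 2.** *Consider the two units (2) on any DC network.*

*(a) A rule with $L=0$ ensures $\max\{D_1,D_2\}\le2\Lambda\bar E\sqrt{1+(1-\gamma)T}$ on every instance.*

*(b) A rule with look-ahead $L$ ensures $\max\{D_1,D_2\}\le N\Lambda\bar E\,K^{1/2}\ell^{-1/6}$ on every instance. The only future information it uses is the end-of-day storage levels.*

*Proof.* (a) Take $\theta=(1+(1-\gamma)T)^{-1/2}$ and $A=\Lambda\bar E/\theta$. For all $k$, let

$$\varphi_k(u)=A\big(u\ln u+(1-u)\ln(1-u)+\ln2\big)\in[0,A\ln2].$$

For $e\in[0,\bar E]$, the function $f(y)=ey+\theta\bar E(\Lambda-y)^2/(2\Lambda)$ satisfies $|f'|\le\bar E$ and $Af''=\bar E^2$ on $[0,\Lambda]$. For $u>0$, the Hessian of $(u,y)\mapsto Au\ln u+uf(y)$ has positive diagonal entries and determinant $Af''-(f')^2\ge0$. This function is therefore convex, including at $u=0$ by continuity.

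Apply this to unit 1 with weight $u$ and to unit 2 with weight $1-u$. It follows that $\varphi_k(u)+\langle u,V_{kH}\rangle$ is jointly convex in $u$ and the price path. Minimizing over the polytope of consistent paths preserves convexity, so $\varphi_k+M_k$ is convex. Lemma 3 bounds the deficits by $(\ln2+1)\Lambda\bar E/\theta$.

(b) Take $\theta=0$. If $N=0$, Lemmas 3 and 4 apply with $\varphi_k=0$. Otherwise, divide the days into $B=\lceil K/\ell\rceil$ consecutive groups of at most $\ell$ days, and put

$$c=\tfrac35N\Lambda\bar E\,\ell^{1/3},\qquad A=2c\sqrt B,\qquad \Delta=c^2/A,\qquad G(u)=A(u-\tfrac12)^2.$$

Let group $j$ consist of days $k_0,\dots,k_1$. On day $k_0$, all of $\kappa_{k_0},\dots,\kappa_{k_1}$ are known. Starting from $\psi_{k_1+1}=G$, compute backward within the group

$$\psi_k=\kappa_k+\operatorname{conv}(\psi_{k+1}-\kappa_k),\qquad \varphi_k=\psi_k+j\Delta,$$

where $\operatorname{conv}$ denotes the convex envelope on $[0,1]$. These functions are continuous, and $\psi_k\le\psi_{k+1}\le G$. Both $\varphi_k-\kappa_k$ and $\kappa_k+M_k$ are convex, so their sum $\varphi_k+M_k$ is convex.

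We claim that $\psi_{k_0}\ge G-\Delta$. At any point $x$, the convex envelope of a continuous function equals the expectation of that function under some distribution with mean $x$ and at most two values. Apply this successively on days $k_0,\dots,k_1$, starting from $X_0=u$. We obtain a martingale with $n\le\ell$ steps such that

$$\psi_{k_0}(u)=\mathbb EG(X_n)-\sum_{s=1}^n\mathbb E\big[\kappa_{k_0+s-1}(X_s)-\kappa_{k_0+s-1}(X_{s-1})\big].$$

The sets $\mathcal A_k$ do not depend on the martingale. Lemma 5 therefore gives

$$\psi_{k_0}(u)\ge G(u)+A\sigma^2-2c\sigma\ge G(u)-\Delta,$$

which proves the claim.

Set $\varphi_0=G$. By the claim, $\varphi_{k_0}\ge G+(j-1)\Delta\ge\varphi_{k_0-1}$, so the sequence $\varphi_k$ is also nondecreasing between groups. Lemma 3 bounds the deficits by $A/4+B\Delta=c\sqrt B$. Since $B\le2K/\ell$ and $3\sqrt2/5<1$, the result follows. ∎

Theorems 1 and 2, together with Lemma 1, give the following.

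**Corollary 1.** *For the two units (2), $D^*=0$ on every radial network. On the triangle, for $\gamma\in[1/2,1]$, $H\ge1$, $K\ge2$ and $L\ge0$,*

$$\frac{\Lambda\bar E\,(1+Z)}{4000}\ \le\ D^*\ \le\ 2\Lambda\bar E\,(1+Z).$$

## 5 Discussion & Conclusion

The remedy of [1] relies on foresight of both quantities and prices. For cost recovery of two units on a radial network, we have shown that price foresight is unnecessary. On a single loop, no amount of quantity foresight can replace it. With fixed $H$ and $\gamma\in[1/2,1)$, the optimal worst-case deficit on the triangle is of order $K^{1/2}$ when only the end-of-day level is known. It is of order $K^{1/3}$ when all quantities are known.

By (3), look-ahead leaves $Z$ unchanged as long as $L+1\le\tau^3$. For a unit that loses one percent of its energy per day, this threshold is about a million days. The deficit per day nevertheless tends to zero, already without look-ahead.

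These are worst-case results, and we have not optimized the constants. The lower bound applies to markets that keep the dispatch optimal, so it does not rule out ensuring cost recovery at some loss of welfare. The upper bounds assume two units with a common retention factor and no conversion losses or power limits. Lemmas 4 and 5 rely on there being only two units, and the value of look-ahead for three or more remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 1

The conditions for generators and loads, together with the bounds $0$ and $\Lambda$, confine each nodal price to an interval. The network condition places $-\lambda_t$ in one of the finitely many normal cones of $\mathcal Q$. The supporting prices are thus described by one of finitely many constraint matrices, and the bids otherwise affect only the right-hand side. Fourier–Motzkin elimination then describes $\Pi_t$ with normals from a fixed finite set. This bounds $N$.

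On the triangle, eliminating $\lambda_0$ by (5) leaves bounds on $\lambda_1$, $\lambda_2$, $\lambda_2-\lambda_1$ and $\lambda_1+\lambda_2$. The only possible negative slope is $-1$.

On a radial network, the line flows can be chosen independently within their limits. The network condition therefore consists of inequalities $\lambda_n\le\lambda_{n'}$ between adjacent nodes. Hence the supporting prices are closed under coordinatewise minimum and maximum, and so is $\Pi_t$. For an edge of negative slope, the minimum and maximum of its endpoints would lie strictly on opposite sides of its line. This is impossible. ∎

### A.2 Proof of Lemma 2

The stated dispatch is feasible, with $q_t=(3\bar E,0,-3\bar E)$ in every hour.

We always have $z_t\in[\delta,2\delta]\times[3\delta,4\delta]$, so $z_t\ge h/2$. For $\gamma<1$, we also have $\gamma^{-\tau H}\ge\exp(1)>2$. Thus $z$ has returned to $h$ before each live charging hour. For $\gamma=1$, there is at most one live round, and $z=h$ before it. In both cases, $\gamma z_{t+1}\le z_t$ for every $t$.

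At nodes 1 and 2, set $\lambda^*_t=z_{t-1}/\gamma$ in discharging hours and $\lambda^*_t=z_t$ otherwise. Define $\lambda^*_{0t}$ by (5). All these prices lie in $[\delta,8\delta]$, and $\lambda^*_{1t}<\lambda^*_{2t}$. Each generator's cost is strictly below its nodal price, and each load's utility is strictly above it. So every hour is supported.

In a charging hour, $\gamma\lambda^*_{i,t+1}=\lambda^*_{it}$. At the end of any other hour $t<T$, both units are empty and

$$\gamma\lambda^*_{i,t+1}=\gamma z_{i,t+1}\le z_{it}\le\lambda^*_{it}.$$

At $T$, both units are empty and prices are positive. Hence (4) always holds, and the dispatch and prices are optimal.

By complementary slackness, every optimal dispatch accepts all bids and has $q_{1t}-q_{2t}=3\bar E$. Together with $q_{0t}=3\bar E$ and the energy balance, this determines $q_t$, and therefore $b_{1t}$ and $b_{2t}$. ∎

### A.3 Proof of Lemma 3

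Let $\eta=\theta\Lambda\bar E(1-\gamma)$. Along a consistent path, (2) and (4) give, for $t\ge2$,

$$\lambda_{it}b_{it}=e_{it}\lambda_{it}-e_{i,t-1}\lambda_{i,t-1}-\bar E(\gamma\lambda_{it}-\lambda_{i,t-1})^+.$$

The quadratic term of $V$ has slope in $[-\theta\bar E,0]$. From $t-1$ to $t$, it therefore decreases by at most

$$\theta\bar E(\lambda_{it}-\lambda_{i,t-1})^+\le\bar E(\gamma\lambda_{it}-\lambda_{i,t-1})^++\eta.$$

Consequently,

$$\lambda_{it}b_{it}\le V_{it}-V_{i,t-1}+\eta. \tag{9}$$

This also holds for $t=1$, since $b_{i1}=e_{i1}$.

Let $D^{(k)}\in\mathbb R^2$ contain the net payments of the units through day $k$. We maintain

$$\langle u,D^{(k)}\rangle\le\varphi_k(u)+M_k(u)+kH\eta\qquad\text{for all }u\in[0,1], \tag{10}$$

which holds for $k=0$.

Let $\mathcal Y_k$ be the set of day-$k$ parts of paths consistent through $kH$. It is a nonempty polytope of split-horizon prices. For $y\in\mathcal Y_k$, let $d(y)\in\mathbb R^2$ be the resulting net payments on day $k$, and put

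$$F(y,u)=\langle u,D^{(k-1)}+d(y)\rangle-\varphi_k(u)-M_k(u)-kH\eta.$$

Fix $u$ and take a path attaining $M_k(u)$. Its earlier part is consistent through $(k-1)H$. By (9), its day-$k$ part $y$ satisfies

$$\langle u,d(y)\rangle\le M_k(u)-M_{k-1}(u)+H\eta.$$

With (10) for $k-1$, this gives $F(y,u)\le\varphi_{k-1}(u)-\varphi_k(u)\le0$.

The function $F$ is continuous, affine in $y$ and concave in $u$, on a product of compact convex sets. For such functions, the minimax theorem [13] states that $\min_y\max_uF=\max_u\min_yF$. The right side is at most zero. Posting a minimizer of $\max_uF(y,u)$ therefore preserves (10).

Finally, (4) at $T$ gives $e_{iT}\lambda^*_{iT}\le0$, so $M_K\le\theta\Lambda\bar E/2$. Evaluating (10) at $k=K$ and $u\in\{0,1\}$ completes the proof. ∎

### A.4 Proof of Lemma 4

Let $P_t$ be the set of pairs $(\lambda_{1t},\lambda_{2t})$ over paths consistent through $t$. Then $P_1=\Pi_1$ and

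$$P_{t+1}=\Pi_{t+1}\cap\gamma^{-1}\big(P_t+I_{1t}\times I_{2t}\big),$$

where $I_{it}$ is $[-\Lambda,0]$, $\{0\}$ or $[0,\Lambda]$ when unit $i$ is empty, partly filled or full, respectively.

Each edge of a Minkowski sum of polygons is parallel to an edge of a summand, and scaling preserves slopes. Every polygon, including a segment or a point, is an intersection of half-planes bounded by lines parallel to its edges or to the axes. Intersection therefore creates no new negative slope. By induction, all negative edge slopes of $P_t$ are among the $N$ slopes of Section 2.4.

Write $e_i=e_{i,kH}$. The function

$$M_k(u)=\min_{y\in P_{kH}}\big(ue_1y_1+(1-u)e_2y_2\big)$$

is concave and piecewise linear, with slopes in $[-\Lambda\bar E,\Lambda\bar E]$. At a kink $u\in(0,1)$, there are two minimizers whose difference $(v_1,v_2)$ satisfies

$$ue_1v_1+(1-u)e_2v_2=0,\qquad e_1v_1\ne e_2v_2.$$

Thus $e_1,e_2>0$ and $v_1v_2<0$. The minimizers form an edge of negative slope $-s=v_2/v_1$, and $u=se_2/(e_1+se_2)$.

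Let $\mathcal A_k$ consist of these points for the $N$ possible slopes, and let it be empty if $e_1e_2=0$. At each kink, the slope of $M_k$ falls by at most $2\Lambda\bar E$, while that of $\kappa_k$ rises by $2\Lambda\bar E$. The sum is therefore convex. ∎

### A.5 Proof of Lemma 5

By Jensen's inequality, $g_s\ge0$. The function $g_s$ is piecewise linear and vanishes outside $(0,1)$. Since $\int_0^1|x-a|\,da=x^2-x+\frac12$ for $x\in[0,1]$,

$$\sum_s\int g_s=\sum_s\big(\mathbb EX_s^2-\mathbb EX_{s-1}^2\big)=\sigma^2.$$

Let $X'$ be an independent copy of the martingale, and define the spread $S_s=\mathbb E|X_s-X'_s|$. By symmetry,

$$S_s-S_{s-1}=\mathbb Eg_s(X_s)+\mathbb Eg_s(X_{s-1}).$$

The distributional second derivative of $g_s$ is twice the law of $X_s$ minus twice the law of $X_{s-1}$. Integration by parts gives

$$\int(g_s')^2=2\,\mathbb Eg_s(X_{s-1})-2\,\mathbb Eg_s(X_s)\le2(S_s-S_{s-1}).$$

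Hence $\sum_s\int(g_s')^2\le2S_n\le2\sqrt2\,\sigma$.

The function $g_s^{3/2}$ rises from zero to its maximum and returns to zero. Therefore

$$(\max g_s)^{3/2}\le\tfrac34\int g_s^{1/2}|g_s'|\le\tfrac34\Big(\int g_s\Big)^{1/2}\Big(\int(g_s')^2\Big)^{1/2}.$$

Summing and applying the Cauchy–Schwarz inequality yields $\sum_s(\max g_s)^{3/2}\le\frac34\,2^{3/4}\sigma^{3/2}$. By Hölder's inequality,

$$\sum_s\max g_s\le(3/4)^{2/3}\sqrt2\,\sigma\,n^{1/3}\le\tfrac65\,\sigma\,n^{1/3}.\qquad∎$$
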